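\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\one}{\mathbf{1}}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

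\title{Funnel control of Fokker-Planck equations with nonlinear drift:\\ the mean value and the entire density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Fokker-Planck equations on $\R^n$ with an unknown nonlinear and time-varying drift, a bounded state-dependent diffusion and a signed disturbance of zero mass. First, we show that the funnel controller known from the Ornstein-Uhlenbeck case keeps the mean value in a prescribed funnel, with a bounded input, under polynomial growth and one-sided Lipschitz conditions, provided the dynamics contract at large distances (at all distances if the diffusion degenerates). No gradient structure is needed, and an example shows that a confining drift alone is not enough. Second, we control the entire density, assuming that it is measured and that the input is a vector field which acts with an unknown nonzero scalar gain. A pointwise funnel controller keeps the logarithm of the ratio between the density and a reference density in a prescribed funnel, uniformly in space, with an input of linear growth in space, uniformly in time. Here the drift may be unstable and the diffusion may vanish. We require coefficients with bounded first and second derivatives, a reference of Gaussian type which dominates the disturbance up to a quadratic factor, and an initial density strictly inside the funnel. In both cases the closed-loop system has a unique global solution.
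\end{abstract}

\section{Introduction}

This paper is concerned with tracking control for the Fokker-Planck equation
\begin{equation}\label{eq:FP}
 \dot p=\sum_{i,j=1}^n\frac{\partial^2}{\partial x_i\partial x_j}\big(a_{ij}(t,x)\,p\big)-\div\Big(p\,\big(b(t,x)+g(u)\big)\Big)+d,\qquad p(0)=p_0,
\end{equation}
on $\R^n$. The diffusion matrix $a$, the drift $b$, the input function $g$ and the disturbance $d$ are unknown to the controller. For $d=0$ the equation governs the law of a diffusion process whose drift is shifted by the input $u$.

Berger~\cite[Thm.~5.1]{Berg21} treated the Ornstein-Uhlenbeck case, where $a=cI$ with $c>0$ and $b(t,x)=-\Gamma x$ with $\Gamma=\Gamma^\top>0$. For bounded disturbances of zero mass he proved that the funnel controller
\begin{equation}\label{eq:con}
 u(t)=N\big(\alpha(|w(t)|^2)\big)\,w(t),\qquad w(t)=\varphi(t)\big(y(t)-\yr(t)\big),\qquad y(t)=\int_{\R^n}x\,p(t,\mathrm dx),
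\end{equation}
yields a unique global solution with bounded signals and $\sup_{t\ge0}|w(t)|<1$. Here $1/\varphi$ is the prescribed error bound, $\alpha$ blows up at $1$, and $N$ searches for the control direction. The result has two limitations. Its proof relies on a closed differential equation for the mean value $y$, which is not available for a nonlinear drift. Moreover, only the mean value is controlled: the input has no effect on the covariance, and the disturbance may render $p$ negative. We address both points.

Theorem~\ref{Thm:mean} extends the result of~\cite{Berg21}, with the same controller and the same measurement, to nonlinear, time-varying and non-gradient drifts of polynomial growth and to bounded state-dependent diffusions. The structural hypothesis is a one-sided Lipschitz condition whose constant is negative at large distances, or at all distances if the diffusion degenerates. Since $p$ is a signed measure, its moments do not bound its size. We use instead that two copies of the process can be coupled at a rate which does not depend on the input. Proposition~\ref{Prop:sharp} shows that the hypothesis is necessary for linear drifts, if second moments are to stay bounded, and that it cannot be replaced by the confinement condition $x^\top b(t,x)\le-\lambda|x|^2$.

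Theorem~\ref{Thm:dens} prescribes the behavior of the whole density. For a reference density $r$ of Gaussian type, for instance a moving Gaussian mixture, we construct a static feedback which achieves
\begin{equation}\label{eq:goal}
 e^{-\eps/\varphi(t)}\,r(t,x)\le p(t,x)\le e^{\eps/\varphi(t)}\,r(t,x),\qquad |u(t,x)|\le C(1+|x|)
\end{equation}
for some $\eps<1$, all $t\ge0$ and almost all $x$. Thus $p(t)$ remains a positive probability density in spite of the disturbance, and all of its moments are controlled. No stability of the drift and no ellipticity are assumed, and $\varphi$ may be unbounded. This theorem needs more sensing and actuation than the first: $p(t)$ is measured, $u$ depends on $x$, and $g(u)=\gamma u$ with an unknown scalar $\gamma\ne0$. It also needs coefficients with bounded first and second derivatives, the bound $|d|\le D(1+|x|^2)r$, and an initial density strictly inside the funnel. Remark~\ref{Rem:nec} shows that, for asymptotic tracking, neither finitely many input fields nor inputs of slower growth would do.

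Funnel control goes back to~\cite{IRS02} and is surveyed in~\cite{BIR25}; the form~\eqref{eq:con} and the high-gain property used below are from~\cite{BIR21}. Apart from~\cite{Berg21}, the work closest to our first theorem is that of Berger and N\"uske~\cite{BN22}. They control the mean value of Langevin dynamics with a globally Lipschitz gradient drift, constant diffusion and no disturbance. Their controller is saturated, and it is feasible under inequalities which link the potential, the reference, the funnel and the initial law. Theorem~\ref{Thm:mean} concerns the unsaturated controller and needs no such inequalities. It covers their double-well example without modification at infinity, although not every potential that they admit.

Feedback control of the whole density has been studied with other objectives. Stationary states are stabilized by model-based feedback in~\cite{BKP18,KMP25}. The density feedback in~\cite{ZHL22} is locally input-to-state stable with respect to estimation errors. In~\cite{LDS26} a moving reference on a bounded planar domain is tracked exponentially fast in relative entropy, using the diffusion coefficient and the gradient of the density. We know of no earlier result which guarantees a prescribed pointwise error bound for the density of an unknown Fokker-Planck equation. Our controller designs a source term and realizes it by inverting the divergence. This device is due to Moser~\cite{Mose65} and is the basis of continuification control~\cite{MBBP23,diBe26}. Other borrowed ideas are credited where they are used.

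\subsection{Nomenclature}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $s_+=\max\{s,0\}$, and
\[
 \omega(x):=(1+|x|^2)^{1/2}.
\]
For $q\ge0$, $\cM_q$ is the space of signed Borel measures $\mu$ on $\R^n$ with $\|\mu\|_q:=\int\omega^q\dd|\mu|<\infty$, and $\langle f,\mu\rangle:=\int f\dd\mu$. We regard $L^1=L^1(\R^n)$ as a subspace of $\cM_0$. A map $\mu:\R_{\ge0}\to\cM_0$ is called measurable if $t\mapsto\mu(t)(E)$ is Borel measurable for every Borel set $E$. Functions in $C^{1,2}$ have one continuous derivative in $t$ and two in $x$. The constant $C$ may change from line to line.

\subsection{The class of Fokker-Planck equations}

Let $c\ge0$, let $b:\R_{\ge0}\times\R^n\to\R^n$ and $\sigma:\R_{\ge0}\times\R^n\to\R^{n\times n'}$ be continuous, and set
\[
 a:=cI+\tfrac12\sigma\sigma^\top,\qquad \cL_tf:=\tr\big(a(t,\cdot)\nabla^2f\big)+b(t,\cdot)^\top\nabla f .
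\]
Then~\eqref{eq:FP} reads $\dot p=\cL_t^*p-\div(p\,g(u))+d$. For the control of the mean value we assume that there are $L,\lambda>0$, $q\ge1$, $R\ge0$ and an invertible $Q\in\R^{n\times n}$ such that the following holds for all $t\ge0$ and $x,x'\in\R^n$.
\begin{itemize}
\item[(A1)] $|b(t,x)|\le L\omega(x)^q$ and $|b(t,x)-b(t,x')|\le L\big(\omega(x)+\omega(x')\big)^{q-1}|x-x'|$. Moreover, $|\sigma(t,x)|\le L$ and $|\sigma(t,x)-\sigma(t,x')|\le L|x-x'|$.
\item[(A2)] We have $c>0$ or $R=0$, and with $z=Q(x-x')$,
\[
 z^\top Q\big(b(t,x)-b(t,x')\big)+\tfrac12\big|Q\big(\sigma(t,x)-\sigma(t,x')\big)\big|^2\le
 \begin{cases}L|z|^2,&|z|\le R,\\ -\lambda|z|^2,&|z|>R.\end{cases}
\]
\end{itemize}
The function $g:\R^n\to\R^n$ is locally Lipschitz continuous and has the high-gain property
\begin{equation}\label{eq:HGP}
 \exists\,\delta\in(0,1):\quad\sup_{s\in\R}\ \min_{\delta\le|v|\le1}v^\top g(-sv)=\infty .
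\end{equation}
The data satisfy, with measurable $d$,
\begin{equation}\label{eq:data}
 p_0\in\cM_q,\qquad P_0:=\langle1,p_0\rangle\ne0,\qquad \sup_{t\ge0}\|d(t)\|_q<\infty,\qquad\langle1,d(t)\rangle=0\ \text{ for all }t\ge0 .
\end{equation}
For the control of the density, (A1) and (A2) are replaced by a regularity assumption without any sign condition.
\begin{itemize}
\item[(B)] The functions $b$ and $\sigma$ have continuous derivatives of first and second order in $x$. These derivatives, $\sigma$ itself and $b(\cdot,0)$ are bounded.
\end{itemize}

\subsection{Control objective}

The tracking error $e$ is required to satisfy $\varphi(t)|e|<1$, where the designer chooses $\varphi$ from
\[
 \Phi:=\left\{\varphi\in C^1(\R_{\ge0};\R)\ \middle|\
 \begin{array}{l}\varphi(t)>0\text{ for }t>0,\quad\liminf_{t\to\infty}\varphi(t)>0,\\
 \exists\,\xi>0\ \forall\,t\ge0:\ |\dot\varphi(t)|\le\xi(1+\varphi(t))^2\end{array}\right\}.
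\]
The error is $e=y(t)-\yr(t)$ in Section~\ref{Sec:mean} and $e=\log\big(p(t,x)/r(t,x)\big)$ in Section~\ref{Sec:dens}. The class in~\cite{Berg21} has $1+\varphi$ in place of $(1+\varphi)^2$. Our condition says that the funnel boundary $1/\varphi$ is Lipschitz continuous away from $t=0$, cf.~\cite{LT19}, and it admits $\varphi(t)=e^{t^2}$. Throughout, the design parameters are
\begin{equation}\label{eq:design}
 \varphi\in\Phi,\qquad\alpha\in C^1([0,1);[1,\infty))\text{ bijective},\qquad N\in C^1(\R_{\ge0};\R),
\end{equation}
and we abbreviate $\beta(w):=N(\alpha(|w|^2))\,w$ for scalars and vectors with $|w|<1$. Note that $\alpha$ is increasing. Each theorem imposes one further condition on $N$.

\subsection{Organization of the paper}

Section~\ref{Sec:trans} contains estimates for the transition operators which are uniform in the input. In Section~\ref{Sec:mild} we define mild solutions, bound the state in terms of the output and prove a comparison lemma. The mean value is treated in Section~\ref{Sec:mean} and the density in Section~\ref{Sec:dens}. Section~\ref{Sec:ex} gives examples.

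\section{The transition operators}\label{Sec:trans}

Let $h\in C(\R_{\ge0};\R^n)$, which will play the role of $g(u)$, and let $W$ and $\widetilde W$ be independent Wiener processes of dimensions $n'$ and $n$. Under (A1) and (A2), and also under (B), the equation
\begin{equation}\label{eq:SDE}
 \mathrm dX_t=\big(b(t,X_t)+h(t)\big)\dd t+\sigma(t,X_t)\dd W_t+\sqrt{2c}\dd\widetilde W_t
\end{equation}
has locally Lipschitz coefficients which satisfy a one-sided linear growth condition. Hence it has a unique global solution $X^{s,x}$ with $X^{s,x}_s=x$, and $\E\,\omega(X_t^{s,x})^j\le C\omega(x)^j$ on bounded time intervals for every $j\ge0$, where $C$ depends on $h$. We define
\[
 T^h_{s,t}f(x):=\E f(X_t^{s,x}),\qquad m_h(t):=\E X_t^{0,0},
\]
and denote the dual operator on measures by $T^{h*}_{s,t}$. The constants in the next three results do not depend on $h$, because $h$ cancels in the difference of two solutions of~\eqref{eq:SDE}.

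\begin{lemma}\label{Lem:mom}
Assume {\rm(A1)} and {\rm(A2)}, and let $j\ge2$ and $M>0$. There is $C>0$ such that, for all $h$ and $0\le s\le t$ with $|m_h|\le M$ on $[0,t]$,
\[
 \E\,\omega(X_t^{s,x})^j\le C\big(1+e^{-\lambda(t-s)}\omega(x)^j\big),\qquad x\in\R^n .
\]
\end{lemma}

\begin{proof}
Let $X$ and $X'$ solve~\eqref{eq:SDE} on $[s,\infty)$ on a common filtered space, with the same $h$, possibly different Wiener processes, and initial values with finite moments. By (A2), the drift of $Z=Q(X-X')$ satisfies
\[
 Z^\top Q\big(b(t,X)-b(t,X')\big)\le-\lambda|Z|^2+(L+\lambda)R^2 ,
\]
and its diffusion coefficient is bounded by (A1). By It\^o's formula, the drift of $\omega(Z)^j$ is at most $-j\lambda\,\omega(Z)^j+C\omega(Z)^{j-2}\le-\lambda\,\omega(Z)^j+C$. Therefore
\begin{equation}\label{eq:diff}
 \E|X_t-X'_t|^j\le C\big(1+e^{-\lambda(t-s)}\,\E|X_s-X_s'|^j\big).
\end{equation}
Apply this to $X^{0,0}$ and an independent copy. Jensen's inequality gives $\E|X^{0,0}_\tau-m_h(\tau)|^j\le C$ for all $\tau$, so that $\E|X^{0,0}_\tau|^j\le C(1+M^j)$ for $\tau\le t$. The claim follows from~\eqref{eq:diff} with $X=X^{s,x}$ and $X'=X^{0,0}$.
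\end{proof}

The next lemma uses the reflection coupling of Lindvall and Rogers~\cite{LR86}. As in~\cite{PW06} we reflect only the additive part of the noise, and as in~\cite{Eber16} we apply a concave function to the distance. The proof is included in order to exhibit the uniformity in $h$.

\begin{lemma}\label{Lem:coup}
Assume {\rm(A1)} and {\rm(A2)}. There are $C,\nu_0>0$ such that for all $h$, $s$ and $x$ there is a pair of processes $X$, $X'$ with the laws of $X^{s,x}$ and $X^{s,0}$ which satisfies, for all $t\ge s$,
\begin{align*}
 \E\big[(1+|X_t-X'_t|)\one_{\{X_t\ne X'_t\}}\big]&\le Ce^{-\nu_0(t-s)}\omega(x)&&\text{if }c>0,\\
 \big(\E|X_t-X'_t|^2\big)^{1/2}&\le Ce^{-\nu_0(t-s)}\omega(x)&&\text{if }c=0 .
\end{align*}
\end{lemma}

\begin{proof}
Put $Z=Q(X-X')$. If $c=0$, then $R=0$. Using the same noise for both processes, we obtain $\E|Z_t|^2\le e^{-2\lambda(t-s)}|Qx|^2$ from It\^o's formula and (A2).

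Let $c>0$. We may assume $R>0$ and $x\ne0$. Until the first meeting time $\tau$, drive $X$ by $(W,\widetilde W)$ and $X'$ by $W$ and $\int(I-2e_te_t^\top)\dd\widetilde W_t$, where $e_t=(X_t-X'_t)/|X_t-X_t'|$. After $\tau$ let $X'=X$. The joint equation has locally Lipschitz coefficients off the diagonal, and by L\'evy's characterization both components solve~\eqref{eq:SDE}. In particular, they do not explode. For $t<\tau$ we have
\[
 \mathrm dZ_t=Q\big(b(t,X_t)-b(t,X'_t)\big)\dd t+Q\big(\sigma(t,X_t)-\sigma(t,X'_t)\big)\dd W_t+2\sqrt{2c}\;Qe_t\,e_t^\top\mathrm d\widetilde W_t .
\]
Let $\rho=|Z|$. Since $Qe_t$ is parallel to $Z_t$, the last term does not contribute to the drift of $\rho$. By (A2), this drift is at most $LR$ if $\rho\le R$ and at most $-\lambda\rho$ if $\rho>R$. The quadratic variation of $\rho$ grows at a rate of at least $8c|Qe_t|^2\ge8c_0$, where $c_0=c/|Q^{-1}|^2$. Define
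\[
 \psi(\rho):=1+\rho+A(1-e^{-\theta\rho}),\qquad\theta:=\frac{LR+1}{4c_0},\qquad A:=\frac{(LR+1)e^{\theta R}}{\theta}.
\]
Then $\psi'\ge1$, $\psi''<0$ and $1+\rho\le\psi(\rho)\le(1+A)(1+\rho)$. For $0<\rho\le R$ the drift of $\psi(\rho)$ is at most
\[
 LR\,\psi'(\rho)+4c_0\psi''(\rho)=LR-A\theta e^{-\theta\rho}\le-1,
\]
and for $\rho>R$ it is at most $-\lambda\rho$. Hence it is at most $-\nu_0\psi(\rho)$ for some $\nu_0>0$. Stopping when $\rho$ leaves $(1/k,k)$ and letting $k\to\infty$, we obtain from Fatou's lemma that
\[
 e^{\nu_0(t-s)}\,\E\big[\psi(\rho_t)\one_{\{t<\tau\}}\big]\le\psi(|Qx|).\qedhere
\]
\end{proof}

Let $\cG_q$ be the set of Borel functions $f:\R^n\to\R$ with $|f|\le\omega^q$ which, in the case $c=0$, also satisfy $|f(x)-f(x')|\le(\omega(x)+\omega(x'))^{q-1}|x-x'|$. We measure the state by
\[
 \|\mu\|_{q,*}:=\sup_{f\in\cG_q}|\langle f,\mu\rangle| .
\]
For $c>0$ this is the norm $\|\mu\|_q$. For $c=0$ it is weaker, but it still bounds all moments of order at most $q$. By (A1), the components of $b(t,\cdot)/L$ belong to $\cG_q$.

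\begin{proposition}\label{Prop:trans}
Assume {\rm(A1)} and {\rm(A2)}. There are $C,\nu>0$, and for each $M>0$ there is $C_M>0$, such that the following holds for all $h,h_1,h_2$, $0\le s\le t$ and $x\in\R^n$.
\begin{enumerate}
\item $|\E X_t^{s,x}-\E X_t^{s,0}|\le Ce^{-\nu(t-s)}\omega(x)$.
\item If $|m_h|\le M$ on $[0,t]$ and $f\in\cG_q$, then $|T^h_{0,t}f(0)|\le C_M$ and
\[
 |T^h_{s,t}f(x)-T^h_{s,t}f(0)|\le C_Me^{-\nu(t-s)}\omega(x)^q .
\]
\item The solutions $X^1,X^2$ of~\eqref{eq:SDE} for $h_1,h_2$ with $X_s^1=X_s^2=x$ satisfy
\[
 |\E X^1_t-\E X_t^2|\le Ce^{L(t-s)}\int_s^t|h_1(\tau)-h_2(\tau)|\dd\tau .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu=\frac12\min\{\nu_0,\lambda\}$. Statement (i) follows from Lemma~\ref{Lem:coup}, and the first bound in (ii) from Lemma~\ref{Lem:mom}. For the second bound we combine the two lemmas, with $j=2q$, by the Cauchy-Schwarz inequality. If $c>0$, then
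\[
 \E|f(X_t)-f(X_t')|\le C\,\mathbb P(X_t\ne X_t')^{1/2}\big(1+e^{-\nu(t-s)}\omega(x)^q\big)\le Ce^{-\nu(t-s)}\big(\omega(x)^{1/2}+\omega(x)^q\big).
\]
If $c=0$, then
\[
 \E|f(X_t)-f(X_t')|\le\Big(\E\big(\omega(X_t)+\omega(X_t')\big)^{2q-2}\Big)^{1/2}\big(\E|X_t-X_t'|^2\big)^{1/2}\le Ce^{-\nu(t-s)}\omega(x)^q .
\]
For (iii) use the same noise for both solutions. By (A2), $\zeta(t)=\E|Q(X_t^1-X_t^2)|^2$ satisfies $\dot\zeta\le2L\zeta+2|Q||h_1-h_2|\sqrt\zeta$ and $\zeta(s)=0$, which gives the claim.
\end{proof}

Under (B) we use two classical facts. First, the maps $x\mapsto X_t^{s,x}$ have a version which consists of $C^1$-diffeomorphisms such that the maps, their inverses and their Jacobians are continuous in $(s,t,x)$, see~\cite[Thm.~4.6.5]{Kuni90}. Second, for $f\in C_c^\infty(\R^n)$ the function $\chi(s,x)=T^h_{s,t}f(x)$ belongs to $C^{1,2}([0,t]\times\R^n)$ and solves the backward equation
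\begin{equation}\label{eq:back}
 \partial_s\chi+\cL_s\chi+h(s)^\top\nabla\chi=0,
\end{equation}
see~\cite[Ch.~5, Thm.~6.1]{Frie75}.

\begin{lemma}\label{Lem:L1}
Assume {\rm(B)}. The operators $T^{h*}_{s,t}$ are positive, mass preserving contractions of $L^1$, and $(s,t)\mapsto T^{h*}_{s,t}\varrho$ is continuous in $L^1$ for each $\varrho\in L^1$.
\end{lemma}

\begin{proof}
Positivity, conservation of mass and contractivity hold on $\cM_0$. Let $0\le\varrho\in C_c(\R^n)$ and let $\Psi_{s,t}$ be the inverse of $x\mapsto X_t^{s,x}$. Then $T^{h*}_{s,t}\varrho$ is the expectation of the function $(\varrho\circ\Psi_{s,t})\,|\det\nabla\Psi_{s,t}|$. This function is nonnegative, has constant integral and is pointwise continuous in $(s,t)$. By Scheff\'e's lemma it is continuous in $L^1$, and by dominated convergence so is its expectation. The general case follows by linearity and density.
\end{proof}

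\section{Mild solutions and their properties}\label{Sec:mild}

We now study the linear equation
\begin{equation}\label{eq:lin}
 \dot p=\cL_t^*p-\div\big(p\,h(t)\big)+d,\qquad p(0)=p_0 .
\end{equation}

\begin{definition}\label{Def:sol}
Let $h$ be continuous, $p_0\in\cM_0$, and let $d:\R_{\ge0}\to\cM_0$ be measurable and locally bounded. The \emph{mild solution} of~\eqref{eq:lin} is
\begin{equation}\label{eq:mild}
 p(t)=T^{h*}_{0,t}p_0+\int_0^tT^{h*}_{s,t}d(s)\dd s,
\end{equation}
where the integral is taken setwise. A measurable and locally bounded map $p:\R_{\ge0}\to\cM_0$ is a \emph{weak solution} if
\begin{equation}\label{eq:weak}
 \langle\chi(t),p(t)\rangle=\langle\chi(0),p_0\rangle+\int_0^t\Big(\big\langle\partial_s\chi+\cL_s\chi+h^\top\nabla\chi,\,p(s)\big\rangle+\langle\chi(s),d(s)\rangle\Big)\dd s
\end{equation}
for all $t\ge0$ and all compactly supported $\chi\in C^{1,2}([0,t]\times\R^n)$. Solutions on $[0,t_1]$ are defined in the same way.
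\end{definition}

Part (iii) of the next result replaces the closed equation for the mean value in~\cite{Berg21}. It says that a bounded output implies a bounded state, however large the input is.

\begin{proposition}\label{Prop:out}
Assume {\rm(A1)}, {\rm(A2)} and~\eqref{eq:data}. Let $p_h$ be the mild solution of~\eqref{eq:lin} and $y_h(t)=\langle x,p_h(t)\rangle$.
\begin{enumerate}
\item The map $p_h$ is locally bounded in $\cM_q$, $y_h$ is locally Lipschitz continuous, and almost everywhere
\begin{equation}\label{eq:ydot}
 \dot y_h(t)=\langle b(t,\cdot),p_h(t)\rangle+P_0h(t)+\langle x,d(t)\rangle .
\end{equation}
\item For each $t_1>0$ there is $C>0$ such that $|y_{h_1}(t)-y_{h_2}(t)|\le C\int_0^t|h_1-h_2|\dd s$ for all $h_1,h_2$ and $t\le t_1$.
\item For each $Y>0$ there is $K_Y>0$ such that, for all $h$ and $t\ge0$,
\[
 \max_{0\le s\le t}|y_h(s)|\le Y\quad\Longrightarrow\quad\|p_h(t)\|_{q,*}\le K_Y .
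\]
\end{enumerate}
\end{proposition}

\begin{proof}
Local boundedness follows from the moment bound stated after~\eqref{eq:SDE}, and~\eqref{eq:mild} gives $\langle1,p_h(t)\rangle=P_0$. Taking expectations in~\eqref{eq:SDE}, we find
\[
 \E X_t^{s,x}=x+\int_s^t\big(T^h_{s,\tau}b(\tau,\cdot)(x)+h(\tau)\big)\dd\tau .
\]
Inserting this into~\eqref{eq:mild} and using Fubini's theorem yields the integrated form of~\eqref{eq:ydot}. Statement (ii) follows from~\eqref{eq:mild} and Proposition~\ref{Prop:trans}\,(iii).

We turn to (iii). Since $d(s)$ has zero mass, every Borel function $f$ with $|f|\le\omega^q$ satisfies
\begin{equation}\label{eq:split}
 \langle f,p_h(t)\rangle=P_0\,T^h_{0,t}f(0)+\big\langle T^h_{0,t}f-T^h_{0,t}f(0),p_0\big\rangle+\int_0^t\big\langle T^h_{s,t}f-T^h_{s,t}f(0),d(s)\big\rangle\dd s .
\end{equation}
Put $D_0=\|p_0\|_q+\nu^{-1}\sup_s\|d(s)\|_q$. For the coordinate functions, \eqref{eq:split} and Proposition~\ref{Prop:trans}\,(i) give $|y_h-P_0m_h|\le CD_0$ on $\R_{\ge0}$. Therefore $|m_h|\le M:=(Y+CD_0)/|P_0|$ on $[0,t]$. Now Proposition~\ref{Prop:trans}\,(ii) applies, and~\eqref{eq:split} shows that $|\langle f,p_h(t)\rangle|\le C_M(|P_0|+D_0)$ for all $f\in\cG_q$.
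\end{proof}

The remaining two lemmas concern assumption (B).

\begin{lemma}\label{Lem:weak}
Assume {\rm(B)}. The mild solution is the only weak solution of~\eqref{eq:lin}. If $p_0\in L^1$ and $d\in L^\infty(0,t_1;L^1)$, then it belongs to $C([0,t_1];L^1)$.
\end{lemma}

\begin{proof}
It\^o's formula and Fubini's theorem show that~\eqref{eq:mild} satisfies~\eqref{eq:weak}. Conversely, let $p$ be a weak solution, $f\in C_c^\infty(\R^n)$ and $\chi(s,\cdot)=T^h_{s,t}f$. The functions $\chi$ and $\nabla\chi$ are bounded, the latter because the coefficients are Lipschitz continuous. Let $\zeta\in C_c^\infty(\R^n)$ equal $1$ on the unit ball and put $\zeta_k(x)=\zeta(x/k)$. By~\eqref{eq:back},
\[
 (\partial_s+\cL_s+h^\top\nabla)(\zeta_k\chi)=\chi\,(\cL_s+h^\top\nabla)\zeta_k+2(\nabla\zeta_k)^\top a\nabla\chi .
\]
The right-hand side vanishes for $|x|\le k$. It is bounded uniformly in $k$, since $a$ is bounded and $b$ grows at most linearly. Testing with $\zeta_k\chi$ and letting $k\to\infty$ gives~\eqref{eq:mild}, tested with $f$. The last statement follows from Lemma~\ref{Lem:L1} and dominated convergence.
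\end{proof}

\begin{lemma}\label{Lem:Kato}
Assume {\rm(B)}. Let $z$ be the mild solution of $\dot z=\cL_t^*z+f$ with $z(0)\in L^1$ and $f\in L^\infty(0,t_1;L^1)$, and let $J\subseteq[0,t_1]$ be an interval. Suppose that, for almost all $t\in J$, we have $f(t)\le0$ almost everywhere on $\{z(t)\ge0\}$. Then $t\mapsto\|z(t)_+\|_{L^1}$ is nonincreasing on $J$.
\end{lemma}

\begin{proof}
Write $T^*$ for the operators with $h=0$ and put $\eta(t)=\|z(t)_+\|_{L^1}$. By Lemma~\ref{Lem:L1} we have $\|(T^*_{s,t}\varrho)_+\|_{L^1}\le\|\varrho_+\|_{L^1}$ for $\varrho\in L^1$. The Markov property gives
\[
 z(t+\tau)=T^*_{t,t+\tau}z(t)+\int_t^{t+\tau}T^*_{s,t+\tau}f(s)\dd s,\qquad\tau\ge0 .
\]
Hence $\eta(t)-Ct$ is nonincreasing for some $C$. By Lebesgue's theorem on monotone functions, $\eta$ is differentiable almost everywhere and $\eta(t')-\eta(t)\le\int_t^{t'}\dot\eta\dd s$ for $t\le t'$. At a Lebesgue point $t$ of $f$, strong continuity yields $z(t+\tau)=T^*_{t,t+\tau}\big(z(t)+\tau f(t)\big)+o(\tau)$ in $L^1$. For almost all $t\in J$ it follows that
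\[
 \dot\eta(t)\le\lim_{\tau\downarrow0}\int\frac{(z(t)+\tau f(t))_+-z(t)_+}{\tau}\dd x=\int_{\{z(t)>0\}}f(t)\dd x+\int_{\{z(t)=0\}}f(t)_+\dd x\le0 .\qedhere
\]
\end{proof}

\section{Funnel control of the mean value}\label{Sec:mean}

In this section the input $u(t)\in\R^n$ does not depend on $x$, and only $y(t)$ is measured. We call $(p,u,y)$ a \emph{mild solution} of~\eqref{eq:FP},~\eqref{eq:con} on $[0,t_1]$, or on $\R_{\ge0}$, if $u$ and $y$ are continuous, $|w|<1$, the relations~\eqref{eq:con} hold, and $p$ is the mild solution of~\eqref{eq:lin} for $h=g(u)$.

\begin{theorem}\label{Thm:mean}
Assume {\rm(A1)}, {\rm(A2)} and~\eqref{eq:data}, and let $g$ be locally Lipschitz continuous with~\eqref{eq:HGP}. Let $(\varphi,\alpha,N)$ be as in~\eqref{eq:design} with $N$ surjective, let $\yr\in W^{1,\infty}(\R_{\ge0};\R^n)$, and suppose that
\[
 \varphi(0)\,|\langle x,p_0\rangle-\yr(0)|<1 .
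\]
Then~\eqref{eq:FP},~\eqref{eq:con} has a unique mild solution $(p,u,y)$ on $\R_{\ge0}$, and
\begin{enumerate}
\item $\sup_{t\ge0}\|p(t)\|_{q,*}<\infty$, $u$ is bounded, and $y\in W^{1,\infty}(\R_{\ge0};\R^n)$,
\item $\sup_{t\ge0}\varphi(t)|y(t)-\yr(t)|<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1}: We solve a truncated problem. For $\eps\in(0,1)$ let $\Pi_\eps$ be the projection of $\R^n$ onto the closed ball of radius $\eps$. For $y\in C([0,t_1];\R^n)$ put
\[
 h[y]:=g\big(\beta\big(\Pi_\eps(\varphi\,(y-\yr))\big)\big).
\]
Then $|h[y^1](t)-h[y^2](t)|\le C|y^1(t)-y^2(t)|$ on $[0,t_1]$. By Proposition~\ref{Prop:out}\,(ii), the map $y\mapsto y_{h[y]}$ is a contraction for the norm $\max_te^{-kt}|y(t)|$ if $k$ is large. Its fixed points for different $t_1$ are restrictions of one function $y^\eps$ on $\R_{\ge0}$. Put $w^\eps=\varphi\,(y^\eps-\yr)$.

\emph{Step 2}: We choose $\eps$. Fix $\eps_0<1$ larger than both $\delta$ from~\eqref{eq:HGP} and $\varphi(0)|\langle x,p_0\rangle-\yr(0)|$. There is $t_0>0$ such that $|w^{\eps_0}|<\eps_0$ on $[0,t_0]$. By uniqueness, $y^\eps=y^{\eps_0}$ on $[0,t_0]$ for all $\eps\in[\eps_0,1)$. Define $\varphi_0:=\inf_{t\ge t_0}\varphi(t)>0$ and
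\begin{align*}
 Y&:=\max_{0\le t\le t_0}|y^{\eps_0}(t)|+\|\yr\|_\infty+1/\varphi_0,\\
 C_1&:=nLK_Y+\sup_{t\ge0}\|d(t)\|_q+\|\dot y_{\rm ref}\|_\infty+\xi(1+1/\varphi_0)^2,
\end{align*}
with $K_Y$ from Proposition~\ref{Prop:out}\,(iii). These numbers do not depend on $\eps$.

By~\eqref{eq:HGP} and continuity of $g$, there are $s$ of arbitrarily large modulus such that $v^\top g(-sv)>C_1/|P_0|$ for $\delta\le|v|\le1$. Replacing $v$ by $-v$ gives $v^\top g(sv)<-C_1/|P_0|$. So $k=s\sgn P_0$ satisfies $P_0v^\top g(kv)<-C_1$ for these $v$. Choose $|k|$ larger than the maximum of $|N|$ on $[0,\alpha(\eps_0^2)]$. Since $N$ is surjective, $k=N(\alpha(\eps^2))$ for some $\eps\in(\eps_0,1)$. By continuity there is $\eps'\in(\eps_0,\eps)$ with
\begin{equation}\label{eq:barrier}
 P_0\,v^\top g(\beta(v))<-C_1\qquad\text{for }\eps'\le|v|\le\eps .
\end{equation}

\emph{Step 3}: We show that $w=w^\eps$ satisfies $|w|\le\eps'$ on $\R_{\ge0}$. Otherwise there are $t_0<t_1<t_2$ such that $|w|\le\eps$ on $[0,t_2]$, $|w(t_1)|=\eps'$ and $|w|>\eps'$ on $(t_1,t_2]$. Then $|y^\eps|\le Y$ on $[0,t_2]$. By Proposition~\ref{Prop:out}\,(iii) and (A1), the corresponding state satisfies $|\langle b(t,\cdot),p(t)\rangle|\le nLK_Y$ on this interval. From~\eqref{eq:ydot} and~\eqref{eq:barrier} we obtain, almost everywhere on $[t_1,t_2]$,
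\[
 \tfrac12\ddt|w|^2=\varphi\Big(\frac{\dot\varphi}{\varphi^2}|w|^2+w^\top(\dot y^\eps-\dot y_{\rm ref})\Big)\le\varphi\big(C_1+P_0\,w^\top g(\beta(w))\big)<0 .
\]
This contradicts $|w(t_2)|>|w(t_1)|$.

\emph{Step 4}: By Step~3 the truncation is never active. So $y=y^\eps$, $u=\beta(w)$ and $p=p_{g(u)}$ form a mild solution on $\R_{\ge0}$ which satisfies (ii). The input is bounded because $|w|\le\eps'$. Since $|y|\le Y$, we have $\|p(t)\|_{q,*}\le K_Y$, and $\dot y$ is bounded by~\eqref{eq:ydot}. Finally, any two mild solutions on a compact interval satisfy $|w|\le\tilde\eps$ there for some $\tilde\eps<1$. Both outputs then equal $y^{\tilde\eps}$, so the solutions coincide.
\end{proof}

\begin{remark}
The setting of~\cite[Thm.~5.1]{Berg21} is $c>0$, $\sigma=0$ and $b=-\Gamma x$ with $\Gamma=\Gamma^\top>0$. Then (A1) and (A2) hold with $Q=I$ and $R=0$. The state space used there is $L^2$ with weight $\exp(x^\top\Gamma x/(2c))$, which embeds continuously in every $\cM_q$. The solutions of~\cite{Berg21} are weak solutions by~\cite[Lem.~3.3]{Berg21}, so they agree with ours by Lemma~\ref{Lem:weak}. Their regularity and boundedness in the weighted space are open-loop properties, valid for every bounded continuous input~\cite[Lems.~3.3 and 3.6]{Berg21}. Together with these properties, Theorem~\ref{Thm:mean} thus contains~\cite[Thm.~5.1]{Berg21}. The linear bound on $g$ assumed there is not needed for Theorem~\ref{Thm:mean}.
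\end{remark}

The next result shows how far (A2) is needed.

\begin{proposition}\label{Prop:sharp}
\leavevmode
\begin{enumerate}
\item Let $b=-\Gamma x$ with $\Gamma\in\R^{n\times n}$, let $\sigma$ be constant, $c\ge0$ and $q=2$. If all eigenvalues of $\Gamma$ have positive real part, then {\rm(A1)} and {\rm(A2)} hold. Otherwise there are data with~\eqref{eq:data} for which $\|p(t)\|_{2,*}$ is unbounded for every continuous input.
\item Let $n=1$, $c=1$, $\sigma=0$, $g={\rm id}$, $\varphi\equiv1$ and $\yr\equiv0$, and let $\alpha,N$ be as in Theorem~\ref{Thm:mean}. There are a smooth drift with {\rm(A1)}, {\rm(B)} and $x\,b(t,x)\le-x^2/4$, a Gaussian density $p_0$, and a disturbance with~\eqref{eq:data} and $\|d(t)\|_q\to0$ for every $q$, such that~\eqref{eq:FP},~\eqref{eq:con} has a mild solution on $\R_{\ge0}$ with unbounded input.
\end{enumerate}
\end{proposition}

\begin{proof}
We show (i). In the first case choose $Q$ with $\Gamma^\top Q^\top Q+Q^\top Q\Gamma=I$, and $R=0$. In the second case let $G_j$ be the centered Gaussian density with covariance $jI$, and take $p_0=G_1$ and $d=G_2-G_1$. Computing second moments as in the proof of~\eqref{eq:ydot}, we find that $\Sigma=\langle xx^\top,p\rangle-yy^\top$ satisfies
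\[
 \dot\Sigma=-\Gamma\Sigma-\Sigma\Gamma^\top+2a+I,\qquad\Sigma(0)=I,
\]
for every input. Hence $\langle xx^\top,p(t)\rangle\ge\int_0^te^{-\Gamma s}e^{-\Gamma^\top s}\dd s$, which is unbounded.

We show (ii). Let $\ell(t)=t+1$, and let $\vartheta\in C^\infty(\R;[0,1])$ equal $0$ on $(-\infty,\frac43]$ and $1$ on $[\frac53,\infty)$. The drift
\[
 b(t,x):=-x+\ell(t)\,\vartheta\big(x/\ell(t)\big)
\]
has the stated properties. Let $y$ solve $\dot y=-y+\beta(y)-\ell$ with $y(0)=0$. For each $t_1$ there is $\eps\in(0,1)$ with $\beta(\eps)<-\ell(t_1)$, and then $y$ cannot leave $[-\eps,\eps]$ before time $t_1$. So $y$ is global and $|y|<1$. Put $u=\beta(y)$, $x_1=y+t$ and $x_2=y+2t$. Then
\[
 \dot x_1=-x_1+u,\qquad\dot x_2=-x_2+u+\ell,\qquad2x_1-x_2=y .
\]
Let $G$ be the standard normal density, let $\zeta$ be smooth with $\zeta(0)=0$ and $\zeta=1$ on $[1,\infty)$, and define
\[
 p:=(1-\zeta)\,G(\cdot-y)+\zeta\,\big(2G(\cdot-x_1)-G(\cdot-x_2)\big),\qquad d:=\dot p-\cL_t^*p+u\,\partial_xp .
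\]
Then $p(0)=G$, and $p(t)$ has mass one and mean value $y(t)$. The disturbance has zero mass and is locally bounded in every $\cM_q$. The functions $G(\cdot-x_1)$ and $G(\cdot-x_2)$ solve the Fokker-Planck equations with drifts $-x+u$ and $-x+u+\ell$, respectively. For $t\ge1$ we therefore have
\[
 d(t,x)=\ell\,\partial_x\Big(2\vartheta(x/\ell)\,G(x-x_1)+\big(1-\vartheta(x/\ell)\big)G(x-x_2)\Big).
\]
In both terms $G$ is evaluated only at arguments of modulus at least $\ell/3-3$. Hence $\|d(t)\|_q\to0$ for every $q$. By Lemma~\ref{Lem:weak}, $(p,u,y)$ is a mild solution of the closed-loop system. Its input is unbounded, because $\int_t^{t+1}u\dd s=\int_t^{t+1}(\dot y+y+\ell)\dd s\ge t-2$.
\end{proof}

\section{Funnel control of the density}\label{Sec:dens}

We now let the input be a vector field and consider, under (B),
\begin{equation}\label{eq:FP2}
 \dot p=\cL_t^*p-\gamma\div\big(p\,u(t,x)\big)+d,\qquad p(0)=p_0,
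\end{equation}
with an unknown gain $\gamma\in\R\setminus\{0\}$. The class $\cR$ of references consists of all $r=e^{-U}$ with $U\in C^{1,2}(\R_{\ge0}\times\R^n)$ such that $\int r(t,x)\dd x=1$ for all $t$ and, for some $K\ge1$,
\begin{equation}\label{eq:ref}
 |U|+|\partial_tU|+|\nabla U|^2+|\nabla^2U|\le K\omega^2,\qquad x^\top\nabla U(t,x)\ge\frac{|x|^2}{K}-K .
\end{equation}
It contains the finite Gaussian mixtures with fixed weights whose means and covariance matrices are of class $C^1$ and bounded together with their derivatives, the covariances being uniformly positive definite. Integrating the second inequality in~\eqref{eq:ref} along rays, we find $C,\kappa>0$ with
\begin{equation}\label{eq:gauss}
 e^{-K\omega^2}\le r(t,\cdot)\le Ce^{-2\kappa\omega^2},\qquad t\ge0 .
\end{equation}

Fix a nonnegative $\theta\in C_c^\infty(\R^n)$ with integral one and support in the unit ball. We use Bogovski\u\i's formula~\cite{Bogo79} for a right inverse of the divergence,
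\[
 (\cB f)(x):=-\int_{\R^n}\theta(z)\,(x-z)\int_1^\infty f\big(z+s(x-z)\big)s^{n-1}\dd s\dd z .
\]
The controller is
\begin{equation}\label{eq:con2}
\begin{aligned}
 w(t,x)&=\varphi(t)\log\frac{p(t,x)}{r(t,x)},&\qquad v(t,x)&=N\big(\alpha(w(t,x)^2)\big)\,w(t,x),\\
 \bar v(t)&=\frac{\int\omega^2\,r(t)\,v(t)\dd x}{\int\omega^2\,r(t)\dd x},&u(t)&=\frac1{p(t)}\,\cB\Big(\omega^2\,r(t)\big(\bar v(t)-v(t)\big)\Big).
\end{aligned}
\end{equation}
It applies the scalar version of~\eqref{eq:con} at each point $x$, subtracts a weighted average so that mass is conserved, and converts the result into a velocity field. It uses no coefficient of~\eqref{eq:FP2} and no derivative of $p$ or $r$.

Because an average is subtracted, we need a condition on $N$ other than surjectivity:
\begin{equation}\label{eq:N}
 \sup_{s\ge0}\ \Big(-\gamma\,\big(\max_{[0,s]}N+\min_{[0,s]}N\big)\Big)=\infty .
\end{equation}
If the sign of $\gamma$ is known, one may take $N(s)=-s\sgn\gamma$. The function $N(s)=s^2\cos s$ satisfies~\eqref{eq:N} for every $\gamma\ne0$. Indeed, for an integer $j\ge1$ the function $(-1)^jN$ has the value $(j\pi)^2$ at $j\pi$ and is at least $-(j-\frac12)^2\pi^2$ on $[0,j\pi]$. We first record the properties of $\cB$ and $N$ that we need.

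\begin{lemma}\label{Lem:div}
Let $r\in\cR$. There is $C_{\cB}>0$ such that for all $t\ge0$ and all measurable $f$ with $|f|\le\omega^2r(t)$ and $\int f\dd x=0$ we have $|\cB f|\le C_{\cB}\,\omega\,r(t)$ and
\[
 \int(\cB f)^\top\nabla\chi\dd x=-\int f\chi\dd x,\qquad\chi\in C^1_c(\R^n).
\]
\end{lemma}

\begin{proof}
We omit $t$. For $|z|\le1$ and $x\ne z$ put $\ell=|x-z|$, $x_s=z+s(x-z)$ and
\[
 I(x,z):=\ell\int_1^\infty|f(x_s)|s^{n-1}\dd s,\qquad\text{so that}\qquad|\cB f(x)|\le\int\theta(z)I(x,z)\dd z .
\]
Let $|x|\ge R_0$, where $R_0\ge3$ depends only on $K$. For $s\ge1$ we have $s\ell/2\le|x_s|\le2s\ell$. If $R_0$ is large enough, then~\eqref{eq:ref} gives
\[
 \frac{\mathrm d}{\mathrm ds}U(x_s)=\frac{(x_s-z)^\top\nabla U(x_s)}{s}\ge\frac{|x_s|^2}{2Ks}\ge\frac{\ell^2}{8K}.
\]
Thus $|f(x_s)|\le5s^2\ell^2\,r(x)\,e^{-\ell^2(s-1)/(8K)}$. The substitution $\tau=\ell^2(s-1)$ yields
\[
 I(x,z)\le5\ell\,r(x)\int_0^\infty(1+\tau)^{n+1}e^{-\tau/(8K)}\dd\tau\le C\omega(x)r(x).
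\]
For $|x|\le R_0$, the substitution $\tau=s\ell$ and~\eqref{eq:gauss} give $I(x,z)\le C|x-z|^{1-n}$. So $\cB f$ is bounded on this ball, while $r$ is bounded from below there. This proves the estimate.

The estimate justifies the use of Fubini's theorem. Substituting $x'=x_s$ and then $\tau=1/s$, we obtain
\begin{align*}
 \int(\cB f)^\top\nabla\chi\dd x&=-\iint\theta(z)f(x')\int_0^1(x'-z)^\top\nabla\chi\big(z+\tau(x'-z)\big)\dd\tau\dd x'\dd z\\
 &=-\iint\theta(z)f(x')\big(\chi(x')-\chi(z)\big)\dd x'\dd z=-\int f\chi\dd x .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{Lem:level}
Assume~\eqref{eq:N} and let $B(w):=-\sgn(\gamma)\beta(w)$ for $w\in(-1,1)$. For all $M>0$ and $\eps_0\in[\frac34,1)$ there is $\eps\in(\eps_0,1)$ such that
\[
 B(w)\le B(\eps)\ \text{ for }|w|\le\eps,\qquad B(w)\le B(\eps)-M\ \text{ for }-\eps\le w\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Put $\widetilde N=-\sgn(\gamma)N$. Choose $S\ge8M$ such that $\widetilde N<S/2$ on $[0,\alpha(\eps_0^2)]$. By~\eqref{eq:N} there is $s$ such that $A:=\max_{[0,s]}\widetilde N$ satisfies $S-A\le\widetilde N\le A$ on $[0,s]$. In particular $A\ge S/2$. So the maximum is attained at a point $\alpha(\eps^2)\le s$ with $\eps\in(\eps_0,1)$, and $B(\eps)=A\eps$.

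For $0\le w\le\eps$ we have $B(w)\le Aw\le B(\eps)$. If also $w\le\frac12$, then $B(\eps)-B(w)\ge A/4\ge M$. For $-\eps\le w<0$ we have $B(w)\le(A-S)_+\,\eps$, and hence $B(\eps)-B(w)\ge\eps\min\{A,S\}\ge M$.
\end{proof}

We call $(p,u)$ a \emph{solution} of~\eqref{eq:FP2},~\eqref{eq:con2} on $[0,t_1]$ if $p\in C([0,t_1];L^1)$ is positive, $\sup_{t\le t_1}\|w(t)\|_{L^\infty}<1$, $u$ is given by~\eqref{eq:con2}, and~\eqref{eq:weak} holds with $h$ replaced by $\gamma u(s,x)$. A solution on $\R_{\ge0}$ is a pair which is a solution on every such interval.

\begin{theorem}\label{Thm:dens}
Assume {\rm(B)}, and let $c\ge0$, $\gamma\ne0$ and $r\in\cR$. Let $(\varphi,\alpha,N)$ be as in~\eqref{eq:design} with $\varphi(0)>0$ and~\eqref{eq:N}. Let $p_0$ be a probability density and $d$ a measurable function such that, for some $D\ge0$ and all $t\ge0$,
\[
 \varphi(0)\,\Big\|\log\frac{p_0}{r(0)}\Big\|_{L^\infty}<1,\qquad|d(t)|\le D\,\omega^2r(t),\qquad\int_{\R^n}d(t,x)\dd x=0 .
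\]
Then~\eqref{eq:FP2},~\eqref{eq:con2} has a unique solution $(p,u)$ on $\R_{\ge0}$. Every $p(t)$ is a probability density, and there are $C>0$ and $\eps\in(0,1)$ such that, for all $t\ge0$ and almost all $x\in\R^n$,
\begin{enumerate}
\item $|u(t,x)|\le C\omega(x)$,
\item $\varphi(t)\,\big|\log\big(p(t,x)/r(t,x)\big)\big|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{Lem:div} and~\ref{Lem:weak}, the weak formulation in the definition of a solution holds if, and only if, $p$ is the mild solution of
\begin{equation}\label{eq:react}
 \dot p=\cL_t^*p+\gamma\,\omega^2r\,(v-\bar v)+d,\qquad p(0)=p_0 ,
\end{equation}
where the last two terms are regarded as the source. Since $\varphi(0)>0$, we have $\varphi_0:=\inf_{t\ge0}\varphi(t)>0$. Put $\Lambda:=e^{1/\varphi_0}$ and $\bar m:=\sup_{t\ge0}\int\omega^2r(t)\dd x$, which is finite by~\eqref{eq:gauss}.

\emph{Step 1}: We solve a truncated problem. For $\eps\in(0,1)$ and $p\in L^1$ define
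\[
 p^\pm:=e^{\pm\eps/\varphi}\,r,\qquad\hat p:=\min\big\{\max\{p,p^-\},p^+\big\},\qquad\hat w:=\varphi\log(\hat p/r)\in[-\eps,\eps],
\]
and, with $B$ from Lemma~\ref{Lem:level},
\[
 F(t,p):=-|\gamma|\,\omega^2r\,\big(B(\hat w)-\bar B\big),\qquad\bar B:=\frac{\int\omega^2rB(\hat w)\dd x}{\int\omega^2r\dd x}.
\]
If $p^-\le p\le p^+$, then $F(t,p)$ is the control term in~\eqref{eq:react}. In general, $F(t,p)$ has integral zero and $|F(t,p)|\le C\omega^2r$. By dominated convergence, $F:\R_{\ge0}\times L^1\to L^1$ is continuous.

Fix $t_1>0$. For $p_1,p_2\in L^1$ we have $r|\hat w_1-\hat w_2|\le\min\{\varphi\Lambda|p_1-p_2|,\,2r\}$, because $\hat p_i\ge r/\Lambda$. We use the first bound where $\omega^2\le k$, and the second bound with~\eqref{eq:gauss} elsewhere. Since $B$ is Lipschitz continuous on $[-\eps,\eps]$, there is $C_0>0$ such that
\begin{equation}\label{eq:loglip}
 \|F(t,p_1)-F(t,p_2)\|_{L^1}\le C_0\big(k\|p_1-p_2\|_{L^1}+e^{-\kappa k}\big)\qquad\text{for all }k\ge1,\ t\le t_1 .
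\end{equation}
Thus $F$ is log-Lipschitz, and Osgood's classical argument applies as follows. Suppose that a bounded measurable function $\Delta\ge0$ satisfies
\begin{equation}\label{eq:osgood}
 \Delta(t)\le C_0\int_0^t\big(k\Delta(s)+e^{-\kappa k}\big)\dd s\qquad\text{for all }k\ge1,\ t\le t_1 .
\end{equation}
Gr\"onwall's lemma gives $\Delta(t)\le k^{-1}e^{(C_0t-\kappa)k}$, so $\Delta(t)=0$ for $t\le\kappa/C_0$. Repeating this argument, we find $\Delta=0$ on $[0,t_1]$.

Let $\mathcal S$ map $p\in C([0,t_1];L^1)$ to the mild solution with initial value $p_0$, $h=0$ and source $F(\cdot,p)+d$. The iterates $p_j=\mathcal S^jp_0$ are uniformly bounded in $C([0,t_1];L^1)$. By~\eqref{eq:loglip} and dominated convergence,
\[
 \Delta(t):=\lim_{l\to\infty}\ \sup_{i,j\ge l}\ \sup_{s\le t}\|p_i(s)-p_j(s)\|_{L^1}
\]
satisfies~\eqref{eq:osgood}. So the iterates converge to a fixed point of $\mathcal S$. The distance between two fixed points also satisfies~\eqref{eq:osgood}. As $t_1$ was arbitrary, the truncated problem
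\begin{equation}\label{eq:trunc}
 \dot p=\cL_t^*p+F(t,p)+d,\qquad p(0)=p_0,
\end{equation}
has a unique mild solution $p\in C(\R_{\ge0};L^1)$. Its source has integral zero, so $\int p(t)\dd x=1$.

\emph{Step 2}: We choose $\eps$. The functions $p^\pm$ are of class $C^{1,2}$ and solve $\dot p^\pm=\cL_t^*p^\pm+f^\pm$ with
\[
 f^\pm=e^{\pm\eps/\varphi}\Big(\dot r-\cL_t^*r\mp\eps\,\frac{\dot\varphi}{\varphi^2}\,r\Big).
\]
By (B), the matrix $a$, its first two derivatives in $x$, $\div b$ and $b/\omega$ are bounded. Together with~\eqref{eq:ref} this gives $|\dot r-\cL_t^*r|\le C\omega^2r$. Moreover, $e^{\pm\eps/\varphi}\le\Lambda$ and $|\dot\varphi|/\varphi^2\le\xi(1+1/\varphi_0)^2$. Hence there is $C_1>0$, independent of $\eps$, such that
\begin{equation}\label{eq:resid}
 |f^\pm|+|d|\le C_1\,\omega^2r .
\end{equation}
Integration by parts shows that $p^\pm$ are weak solutions, so they are mild solutions by Lemma~\ref{Lem:weak}. Set
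\[
 \mu_0:=\frac1{2+4\Lambda^2},\qquad M:=\frac{C_1\bar m}{|\gamma|\mu_0},\qquad\eps_0:=\max\Big\{\tfrac34,\ \varphi(0)\big\|\log\big(p_0/r(0)\big)\big\|_{L^\infty}\Big\},
\]
and let $\eps$ be given by Lemma~\ref{Lem:level}. Let $p$ solve~\eqref{eq:trunc} for this $\eps$, and define
\[
 \eta(t):=\big\|\big(p(t)-p^+(t)\big)_+\big\|_{L^1}+\big\|\big(p^-(t)-p(t)\big)_+\big\|_{L^1}.
\]
This function is continuous and $\eta(0)=0$.

\emph{Step 3}: We show that at every time $t$ with $\varphi(t)\eta(t)\le1/(4\Lambda)$,
\begin{equation}\label{eq:gap}
 B(\eps)-\bar B\ge\frac{C_1}{|\gamma|}\qquad\text{and}\qquad B(\eps)+\bar B\ge\frac{C_1}{|\gamma|}.
\end{equation}
The reason is that conservation of mass prevents $\hat w$ from being close to one boundary of the funnel everywhere. A similar observation is used for phase separation models with a mass constraint~\cite{KNP95}.

Fix a sign $\varsigma\in\{-1,1\}$, and let $E=\{\varsigma\hat w\le\frac12\}$ and $\mu=\int_Er\dd x$. By the mean value theorem, the function $\varphi\,(\hat p/r-1)=\varphi\,(e^{\hat w/\varphi}-1)$ has the sign of $\hat w$, and its modulus lies between $|\hat w|/\Lambda$ and $\Lambda|\hat w|$. Since $p$ and $r$ have the same integral and $\|\hat p-p\|_{L^1}=\eta$, we obtain
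\[
 \frac1{4\Lambda}\ge\varphi\eta\ge\varsigma\varphi\int(\hat p-r)\dd x\ge\frac{1-\mu}{2\Lambda}-\Lambda\mu .
\]
This means $\mu\ge\mu_0$. As $B$ is odd and $\omega\ge1$, Lemma~\ref{Lem:level} yields
\[
 B(\eps)-\varsigma\bar B=\frac{\int\omega^2r\,\big(B(\eps)-B(\varsigma\hat w)\big)\dd x}{\int\omega^2r\dd x}\ge\frac{M\mu_0}{\bar m}=\frac{C_1}{|\gamma|}.
\]

\emph{Step 4}: We show that $\eta\equiv0$. Otherwise $t_*:=\inf\{t\ge0\mid\eta(t)>0\}$ is finite and $\eta(t_*)=0$. By continuity, \eqref{eq:gap} holds on an interval $J=[t_*,t_*+\tau]$ with $\tau>0$. Let $t\in J$.

The function $p-p^+$ is a mild solution with source $F+d-f^+$. On $\{p\ge p^+\}$ we have $\hat w=\eps$, hence $F\le-C_1\omega^2r$ by~\eqref{eq:gap}, and the source is nonpositive by~\eqref{eq:resid}. Likewise, $p^--p$ has the source $f^--F-d$. On $\{p\le p^-\}$ we have $\hat w=-\eps$, hence $F=|\gamma|\omega^2r\,(B(\eps)+\bar B)\ge C_1\omega^2r$, and this source is nonpositive too. By Lemma~\ref{Lem:Kato}, $\eta$ is nonincreasing on $J$. So $\eta=0$ on $J$, which contradicts the definition of $t_*$.

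\emph{Step 5}: By Step~4 we have $p^-\le p\le p^+$. This is (ii), and it shows that $p(t)$ is a positive probability density. The truncation is inactive, so $p$ solves~\eqref{eq:react}. With $\beta_\eps:=\max_{|s|\le\eps}|\beta(s)|$ we have $|\bar v-v|\le2\beta_\eps$, and Lemma~\ref{Lem:div} gives
\[
 |u|\le2\beta_\eps C_{\cB}\,\omega\,\frac rp\le2\beta_\eps C_{\cB}\Lambda\,\omega ,
\]
which is (i). Finally, any two solutions on $[0,t_1]$ satisfy $|w|\le\tilde\eps$ for some $\tilde\eps<1$. Both solve~\eqref{eq:trunc} with truncation level $\tilde\eps$, so they coincide by Step~1.
\end{proof}

\begin{remark}\label{Rem:cons}
Statement (ii) implies, for every $r(t)$-integrable function $f$,
\[
 |\langle f,p(t)\rangle-\langle f,r(t)\rangle|\le\big(e^{1/\varphi(t)}-1\big)\langle|f|,r(t)\rangle,\qquad\int p(t)\log\frac{p(t)}{r(t)}\dd x\le\frac1{\varphi(t)} .
\]
So the errors in the mean value, the covariance and all higher moments, as well as the total variation distance and the relative entropy, obey bounds which are known in advance. For $d=0$ the closed-loop solution is the law of a process. By the superposition principle~\cite[Thm.~2.5]{Trev16}, a weakly continuous probability solution of a Fokker-Planck equation whose coefficients are integrable with respect to it is the family of marginals of a solution of the associated martingale problem. By (i) and (ii), this applies to the drift $b+\gamma u$ on every bounded time interval.
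\end{remark}

\begin{remark}\label{Rem:nec}
Two features of~\eqref{eq:con2} are unavoidable for asymptotic tracking. Let $a$, $b$, $d$ and $r$ be independent of $t$. Suppose that some controller, which may know the system, produces a weak solution of~\eqref{eq:FP2} with $|u|\le C\omega$ and $p(t)\to r$ in $L^1$. Along a sequence $t\to\infty$, the averages $t^{-1}\int_0^tu(s)/\omega\dd s$ converge weakly$^*$ in $L^\infty$ to some $\bar u/\omega$. Using a time-independent test function in~\eqref{eq:weak} and dividing by $t$, we obtain
\[
 \gamma\div(r\bar u)=\cL^*r+d
\]
in the sense of distributions. If all $u(t)$ lie in a fixed finite-dimensional space of vector fields, then so does $\bar u$. This confines $d$ to a finite-dimensional affine space, whereas Theorem~\ref{Thm:dens} admits every $d\in C_c(\R^n)$ of zero mass. Next, for $n=1$, $a=c$, $b=-\Gamma x$, $d=0$ and the standard normal density $r$, the identity forces $\gamma\bar u(x)=(\Gamma-c)x$. So the linear growth in (i) cannot be lowered.
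\end{remark}

\section{Examples}\label{Sec:ex}

We first illustrate Theorem~\ref{Thm:mean}. Let $c>0$, let $\sigma$ be as in (A1), and let
\[
 b(t,x)=-|x|^2x+b_0(t,x),
\]
where $b_0$ is continuous, Lipschitz continuous in $x$ uniformly in $t$, and $b_0(\cdot,0)$ is bounded. The field $b_0$ may create several wells or a rotation. Since $(x-x')^\top(|x|^2x-|x'|^2x')\ge\frac14|x-x'|^4$, assumptions (A1) and (A2) hold with $q=3$ and $Q=I$. The same inequality in one dimension covers the model of~\cite{BN22} with the untruncated potential $V(x)=C_1(x_1^2-1)^2+C_2x_2^2$, $C_1,C_2>0$. There $b=-\nabla V-Ax$ and $g(u)=Au$ with $A=A^\top>0$. In both cases the controller~\eqref{eq:con} is feasible for every reference in $W^{1,\infty}$, all data with~\eqref{eq:data} and every funnel which contains the initial error.

For Theorem~\ref{Thm:dens} let $n=1$, let $G$ be the standard normal density, and choose
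\[
 r(t,x)=\tfrac12\big(G(x-2\sin t)+G(x+2\sin t)\big),\qquad p_0(x)=\big(1+\tfrac12\sgn x\big)G(x).
\]
The reference splits periodically into two peaks, and $p_0$ is discontinuous. We take the disturbance $d(t,x)=3\cos(4t)\,xe^{-3x^2}$, which produces negative values of $p$ in the simulation of~\cite[Sec.~6]{Berg21}. It is admissible because $r\ge e^{-2}G$. Let $\varphi(t)=e^{t^2}$, $\alpha(s)=1/(1-s)$ and $N(s)=s^2\cos s$. Then $\varphi(0)\|\log(p_0/r(0))\|_{L^\infty}=\log2<1$. Hence one and the same controller achieves
\[
 \big|\log p(t,x)-\log r(t,x)\big|<e^{-t^2}\qquad\text{for all $t\ge0$ and almost all $x$,}
\]
with $|u(t,x)|\le C(1+|x|)$, for every $\gamma\ne0$ and every system with (B). Only the constant $C$ depends on the system. This includes the Ornstein-Uhlenbeck process of~\cite{Berg21} as well as the unstable, noise-free system $b(t,x)=x$, $a=0$.

\begin{thebibliography}{99}

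\bibitem{Berg21} T.~Berger, \emph{Funnel control of the Fokker-Planck equation for a multidimensional Ornstein-Uhlenbeck process}, SIAM J. Control Optim., 59 (2021), pp.~3203--3230; arXiv:2005.13377.

\bibitem{BIR21} T.~Berger, A.~Ilchmann, and E.~P. Ryan, \emph{Funnel control of nonlinear systems}, Math. Control Signals Systems, 33 (2021), pp.~151--194.

\bibitem{BIR25} T.~Berger, A.~Ilchmann, and E.~P. Ryan, \emph{Funnel control -- a survey}, Annu. Rev. Control, 60 (2025), 101024.

\bibitem{BN22} T.~Berger and F.~N\"uske, \emph{Funnel control for Langevin dynamics}, arXiv:2211.07232, 2022.

\bibitem{Bogo79} M.~E. Bogovski\u\i, \emph{Solution of the first boundary value problem for the equation of continuity of an incompressible medium}, Soviet Math. Dokl., 20 (1979), pp.~1094--1098.

\bibitem{BKP18} T.~Breiten, K.~Kunisch, and L.~Pfeiffer, \emph{Control strategies for the Fokker-Planck equation}, ESAIM Control Optim. Calc. Var., 24 (2018), pp.~741--763.

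\bibitem{diBe26} M.~di~Bernardo, \emph{Multi-scale control of large agent populations: From density dynamics to individual actuation}, arXiv:2603.15160, 2026.

\bibitem{Eber16} A.~Eberle, \emph{Reflection couplings and contraction rates for diffusions}, Probab. Theory Related Fields, 166 (2016), pp.~851--886.

\bibitem{Frie75} A.~Friedman, \emph{Stochastic Differential Equations and Applications, Vol.~1}, Academic Press, New York, 1975.

\bibitem{IRS02} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, \emph{Tracking with prescribed transient behaviour}, ESAIM Control Optim. Calc. Var., 7 (2002), pp.~471--493.

\bibitem{KMP25} D.~Kalise, L.~M. Moschen, and G.~A. Pavliotis, \emph{Linearization-based feedback stabilization of McKean-Vlasov PDEs}, arXiv:2507.12411, 2025.

\bibitem{KNP95} N.~Kenmochi, M.~Niezg\'odka, and I.~Paw\l ow, \emph{Subdifferential operator approach to the Cahn-Hilliard equation with constraint}, J. Differential Equations, 117 (1995), pp.~320--356.

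\bibitem{Kuni90} H.~Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, Cambridge, 1990.

\bibitem{LT19} J.~G. Lee and S.~Trenn, \emph{Asymptotic tracking via funnel control}, in Proc. 58th IEEE Conference on Decision and Control, 2019, pp.~4228--4233.

\bibitem{LDS26} C.~Lei, J.~Dai, and D.~Shi, \emph{Multi-target tracking via mean field feedback control}, arXiv:2611.12230, 2026.

\bibitem{LR86} T.~Lindvall and L.~C.~G. Rogers, \emph{Coupling of multidimensional diffusions by reflection}, Ann. Probab., 14 (1986), pp.~860--872.

\bibitem{MBBP23} G.~C. Maffettone, A.~Boldini, M.~di~Bernardo, and M.~Porfiri, \emph{Continuification control of large-scale multiagent systems in a ring}, IEEE Control Syst. Lett., 7 (2023), pp.~841--846.

\bibitem{Mose65} J.~Moser, \emph{On the volume elements on a manifold}, Trans. Amer. Math. Soc., 120 (1965), pp.~286--294.

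\bibitem{PW06} E.~Priola and F.-Y. Wang, \emph{Gradient estimates for diffusion semigroups with singular coefficients}, J. Funct. Anal., 236 (2006), pp.~244--264.

\bibitem{Trev16} D.~Trevisan, \emph{Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients}, Electron. J. Probab., 21 (2016), paper no.~22.

\bibitem{ZHL22} T.~Zheng, Q.~Han, and H.~Lin, \emph{Transporting robotic swarms via mean-field feedback control}, IEEE Trans. Automat. Control, 67 (2022), pp.~4170--4177.

\end{thebibliography}

\end{document}
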